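# Numerical Composition of Quantum Differential Privacy: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy curve of a composition of $k$ classical differentially private (DP) algorithms can be approximated in time polynomial in $k$, $1/\varepsilon_{\rm error}$ and $\log(1/\delta_{\rm error})$. We determine how much of this survives when the algorithms output quantum states that an adversary can measure jointly. For pure DP mechanisms with $d$-dimensional outputs and a bounded total budget, we give a deterministic accountant with running time $d^{\mathrm{poly}(1/\varepsilon_{\rm error})}\,k\log(1/\delta_{\rm error})$. We also show that the dependence on $\varepsilon_{\rm error}$ cannot be made polynomial unless P = NP, even if each mechanism outputs one qubit. For $d=6$, composition to inverse polynomial accuracy is equivalent to approximating the partition function of a general local Hamiltonian, and is therefore QMA-hard.

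## 1 Introduction

Differential privacy [DMNS06] extends to algorithms whose output is a quantum state, by requiring the usual inequality for every measurement of that state [ZY17, AR19, HRF23]. We describe a mechanism by its outputs $\rho,\sigma$ on two neighboring databases.

**Definition 1.1 (Privacy curve).** The privacy curve of a pair of density matrices $(\rho,\sigma)$ is
$$\delta(\varepsilon)=\max_{0\preceq E\preceq I}\operatorname{Tr}E(\rho-e^\varepsilon\sigma)=\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+ .$$
The pair is $\varepsilon$-DP if $e^{-\varepsilon}\sigma\preceq\rho\preceq e^{\varepsilon}\sigma$.

Suppose we run $k$ mechanisms independently, where $(\rho_i,\sigma_i)$ is $\varepsilon_i$-DP and has dimension at most $d$. The composition is the pair $\rho=\bigotimes_i\rho_i$, $\sigma=\bigotimes_i\sigma_i$. We want its privacy curve, without writing down matrices of size $d^k$.

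**Definition 1.2.** A number $\tilde\delta$ is an $(\varepsilon_{\rm error},\delta_{\rm error})$-approximation of $\delta(\varepsilon)$ if
$$e^{-\varepsilon_{\rm error}}\,\delta(\varepsilon+\varepsilon_{\rm error})-\delta_{\rm error}\ \le\ \tilde\delta\ \le\ e^{\varepsilon_{\rm error}}\,\delta(\varepsilon-\varepsilon_{\rm error})+\delta_{\rm error}.$$

Useful values of $\delta$ are tiny, so the running time should depend on $\delta_{\rm error}$ only through its logarithm.

**Classical accountants.** Murtagh and Vadhan [MV16] showed that exact optimal composition is #P-complete, and that it can be approximated in polynomial time. For general privacy curves one convolves privacy loss random variables (PRVs) by FFT [KJH20]. Gopi, Lee and Wutschitz [GLW21] showed that, for a bounded total budget, time $\tilde O(k^{1.5}\sqrt{\log(1/\delta_{\rm error})}/\varepsilon_{\rm error})$ suffices. Their guarantee is Definition 1.2 without the factors $e^{\pm\varepsilon_{\rm error}}$. The dependence on $k$ was improved in [GKKM22].

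**Quantum composition theorems.** Known quantum composition theorems give upper bounds on the curve. They include simple composition [HRF23, NBHWX26], and the quantum moments accountant and advanced composition theorem of Alabi and Nuradha [AN26]. They do not approximate the curve of given mechanisms to arbitrary accuracy. Second-order expansions for quantum hypothesis testing [TH13, Li14] concern a fixed pair and a fixed $\delta$ as $k\to\infty$, and leave an error of order $\log k$ in $\varepsilon$.

**Trace distance.** The closest algorithmic work is by He, Myrisiotis, Nie and Wan [HMNW26]. They study $\delta(0)$, the trace distance between two product states. They approximate it within a constant factor and show that computing it exactly is #P-hard. Privacy accounting concerns the far tail of the curve, which the trace distance does not determine.

### 1.1 Our Contributions

We measure the total budget by
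$$\varepsilon_{\rm upper}=\sum_{i=1}^k\min\Big\{\varepsilon_i,\ \varepsilon_i^2\log\frac1{\delta_{\rm error}}\Big\}.$$
This is $O(1)$ whenever simple or advanced composition certifies $(O(1),\delta_{\rm error})$-DP.

**Theorem 1.3 (Informal version of Theorem 5.6).** If $\varepsilon_{\rm upper}=O(1)$, the privacy curve of the composition can be approximated deterministically in time
$$d^{\,\mathrm{poly}(1/\varepsilon_{\rm error})}\cdot k\log\frac1{\delta_{\rm error}}.$$

To our knowledge, this is the first polynomial-time approximation scheme for composing different quantum mechanisms at small $\delta$. Our second result shows that a fully polynomial scheme, like the classical one, should not be expected. Let $\mathsf{QCompose}$ be the problem of computing an approximation of $\delta(\varepsilon)$, where $\varepsilon\ge 0$, the matrices have rational entries, and $1/\varepsilon_{\rm error}$ and $\log(1/\delta_{\rm error})$ are given in unary.

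**Theorem 1.4.** Restrict $\mathsf{QCompose}$ to instances with $\varepsilon_{\rm upper}\le1$.

1. It is NP-hard for $d=2$. Under the Exponential Time Hypothesis, there is a $c>0$ such that it cannot be solved in time $2^{(1/\varepsilon_{\rm error})^c}$ times a polynomial in the input size.
2. For every $d\ge6$, it is polynomial-time equivalent to approximating the partition function of a local Hamiltonian with inverse polynomial relative error. In particular it is QMA-hard.

The hard instances even have $\sum_i\varepsilon_i\le 1$. The bound on the budget in Theorem 1.3 cannot be dropped either.

**Theorem 1.5.** For every constant $\varepsilon_{\rm error}$, however large, there is a constant $d$ for which $\mathsf{QCompose}$ with unrestricted $\varepsilon_{\rm upper}$ is NP-hard.

Our construction also strengthens the #P-hardness result of [HMNW26] to PSPACE-hardness (Corollary 6.5).

We treat only tensor products of pure DP pairs, and the exponents in Theorem 1.3 are too large for practical use. The hard instances have exponentially small $\delta$, so they do not rule out running times polynomial in $1/\delta_{\rm error}$.

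**Our Techniques.** Privacy losses still add under composition, but they are now operators, and the distribution of their sum does not determine the curve. As in approximation schemes for knapsack [IK75], we separate a few strong mechanisms from many weak ones. We show that the weak ones can be summarized by one concave function, obtained from a sum of $k$ free energies. The summary is valid deep in the tail, even when the adversary measures the strong and weak outputs jointly. Its error is controlled by $\sum\varepsilon_i^2$ over the weak mechanisms, through Hoeffding's lemma. This parallels the cancellation of discretization errors in [GLW21]. For moderately small $\delta_{\rm error}$ we instead recover the curve from its moments.

For hardness, we choose $\sigma$ with widely separated eigenvalues. A privacy violation that is not extremely rare must then come from the subspace where $\sigma$ is large, and this subspace is described by one knapsack inequality. So the curve reveals the top eigenvalues of a non-interacting Hamiltonian compressed to that subspace. We show that one such inequality can simulate arbitrary local interactions.

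## 2 Preliminaries

We write $\eta=\varepsilon_{\rm error}$ and $r=\log(1/\delta_{\rm error})$. In the algorithms we assume $\eta\le1$, $r\ge2$ and $d\geq 2$, and fix a constant $L\ge\max\{1,\varepsilon_{\rm upper}\}$. Implicit constants may depend on $L$. Running times count arithmetic operations, and diagonalizing an $m\times m$ matrix costs $\mathrm{poly}(m)$. Reductions are in the usual bit model.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\mathrm{KL}(\omega\|\sigma)=\operatorname{Tr}\omega(\log\omega-\log\sigma)$. The number of positive eigenvalues of a Hermitian matrix $H$ is $n_+(H)$. It is invariant under congruence. In particular, for $C\succ0$,
$$n_+\begin{pmatrix}A&E\\E^*&-C\end{pmatrix}=n_+(A+EC^{-1}E^*),\qquad \begin{pmatrix}A&E\\E^*&-C\end{pmatrix}\preceq (A+EC^{-1}E^*)\oplus0. \tag{1}$$
The matrix $A+EC^{-1}E^*$ is the Schur complement.

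**Lemma 2.1 (Datta and Renner [DR09]).** Let $A\succ0$, $\Delta\succeq0$ and $0\preceq X\preceq A+\Delta$. There is an $X'$ with $0\preceq X'\preceq A$, $\operatorname{Tr}X'\le\operatorname{Tr}X$ and $\|X-X'\|_1\le\sqrt{8\operatorname{Tr}X\operatorname{Tr}\Delta}$.

*Proof.* Take $X'=GXG^*$ for the contraction $G=A^{1/2}(A+\Delta)^{-1/2}$. Then $\|X-X'\|_1\le2\|X^{1/2}\|_2\|(I-G)X^{1/2}\|_2$, and
$$\|(I-G)X^{1/2}\|_2^2\le\operatorname{Tr}(A+\Delta)(2I-G-G^*)\le2\operatorname{Tr}\Delta.\qquad\square$$

## 3 Privacy Loss Operators

The two states of an $\varepsilon_i$-DP pair have the same support, so we may assume that they are positive definite.

**Definition 3.1 (cf. [AN26]).** The *privacy loss operator* of $(\rho,\sigma)$ is $h=\log(\sigma^{-1/2}\rho\,\sigma^{-1/2})$.

We have $\|h_i\|\le\varepsilon_i$, and the composition has $h=\sum_ih_i$, where $h_i$ acts on the $i$th factor. Substituting $X=\sigma^{1/2}E\sigma^{1/2}$ in Definition 1.1 gives
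$$\delta(\varepsilon)=\max_{0\preceq X\preceq\sigma}\operatorname{Tr}X(e^h-e^\varepsilon). \tag{2}$$
If $h$ commutes with $\sigma$, this is the usual formula for the curve in terms of a PRV.

Define the *free energy* of the $i$th mechanism by
$$F_i(\alpha)=\log\operatorname{Tr}\exp(\log\sigma_i+\alpha h_i).$$
If $\omega$ is the corresponding Gibbs state, then $F_i''(\alpha)=\int_0^1\operatorname{Tr}[\omega^uh_i\omega^{1-u}h_i]\,du-(\operatorname{Tr}\omega h_i)^2$, which lies in $[0,\varepsilon_i^2]$. Since $\operatorname{Tr}\sigma_ie^{h_i}=1$, Jensen's inequality and Hoeffding's lemma give $-\varepsilon_i^2/2\le F_i'(0)\le0$. Hence $F_i(\alpha)/\alpha$ is nondecreasing for $\alpha>0$, and
$$F_i'(0)\le F_i(\alpha)/\alpha\le\min\{\varepsilon_i,\ F_i'(0)+\alpha\varepsilon_i^2/2\}. \tag{3}$$

For $\beta\ge1$, let $\|Y\|_{\beta,\sigma}=\|\sigma^{1/(2\beta)}Y\sigma^{1/(2\beta)}\|_\beta$. This norm is multiplicative under tensor products. We compare it with the free energy by a reverse Golden–Thompson inequality, in the spirit of [BS07]. What matters is that the error does not depend on $\sigma$, $\beta$ or the dimension.

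**Lemma 3.2.** For every Hermitian $g$,
$$\log\|e^g\|_{\beta,\sigma}\le\tfrac1\beta\log\operatorname{Tr}e^{\log\sigma+\beta g}+\tfrac12\|g\|^2 .$$

*Proof.* Let $R=\sigma^{1/(2\beta)}$, and let $u$ be a unit eigenvector of $Re^gR$ with eigenvalue $w$. Write $\langle\cdot\rangle$ for expectation in $u$. Since $Re^gR\succeq w\,uu^*$, Jensen's inequality gives
$$\langle e^g\rangle\ge w\langle R^{-1}\rangle^2\ge w\,e^{-\langle\log\sigma\rangle/\beta}.$$
By Hoeffding's lemma, $\langle e^g\rangle\le e^{\langle g\rangle+\|g\|^2/2}$. Therefore
$$w^\beta\le e^{\beta\|g\|^2/2}e^{\langle\log\sigma+\beta g\rangle}\le e^{\beta\|g\|^2/2}\langle e^{\log\sigma+\beta g}\rangle .$$
Sum over an orthonormal eigenbasis. $\square$

**Lemma 3.3.** If $\xi$ is a state and $\xi\preceq e^D\sigma$, then $\operatorname{Tr}\xi e^g\le e^{D/\beta}\|e^g\|_{\beta,\sigma}$.

*Proof.* By continuity we may assume $\xi\succ0$. Let $1/\beta+1/\beta'=1$. By Hölder's inequality, it suffices to show $\|\xi^{1/2}\sigma^{-1/\beta}\xi^{1/2}\|_{\beta'}\le e^{D/\beta}$. This holds because $\sigma^{-1/\beta}\preceq e^{D/\beta}\xi^{-1/\beta}$ by operator monotonicity, and $\|\xi^{1/\beta'}\|_{\beta'}=1$. $\square$

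Lemma 3.2, (3) and the trivial bound $e^{h_i}\preceq e^{\varepsilon_i}I$ give $\log\|e^{h_i}\|_{r,\sigma_i}\le\min\{\varepsilon_i,r\varepsilon_i^2\}$. So for the composition, and any $0\preceq X\preceq\sigma$,
$$\|e^h\|_{r,\sigma}\le e^L,\qquad\operatorname{Tr}Xe^h\le e^L(\operatorname{Tr}X)^{1-1/r}. \tag{4}$$
If $\varepsilon\ge2L+2$, an $X$ with positive value in (2) must have $(\operatorname{Tr}X)^{1/r}\le e^{-L-2}$. In that case $\delta(\varepsilon)\le e^{L-(r-1)(L+2)}\le\delta_{\rm error}$.

## 4 Numerical composition of quantum privacy curves

Algorithm 1 treats the strong mechanisms exactly, and uses only the free energies of the weak ones.

> **Algorithm 1: ComposeQuantum**
>
> **Input:** pairs $(\rho_i,\sigma_i)$, a point $\varepsilon\ge0$, and parameters $\eta,r,L$.
>
> 1. If $\varepsilon\ge2L+2$, return $0$.
> 2. Let $\gamma=c_L\eta$ for a small constant $c_L$, and let $\tau=\gamma^5/L$.
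> 3. If $r<1/\tau$, return the output of Algorithm 2.
> 4. Let $S=\{i:\varepsilon_i>\tau\}$ and $T=[k]\setminus S$. Form $\rho_S=\bigotimes_{i\in S}\rho_i$ and $\sigma_S=\bigotimes_{i\in S}\sigma_i$.
> 5. Let $F=\sum_{i\in T}F_i$ and $y(D)=\inf_{\alpha>0}\,(D+F(\alpha))/\alpha$.
> 6. Return $\displaystyle\hat\delta(\varepsilon)=\max_{0\le D\le2(r+L)}e^{-D}\operatorname{Tr}\big(e^{y(D)}\rho_S-e^\varepsilon\sigma_S\big)_+$.

Informally, $y(D)$ is the largest privacy loss that the weak mechanisms can produce on an event of probability $e^{-D}$. Steps 5 and 6 are evaluated on grids, as described in the proof of Theorem 5.6. In step 4 we have $r\tau\ge1$, so the definition of $\varepsilon_{\rm upper}$ gives
$$\sum_{i\in S}\varepsilon_i\le L,\qquad|S|\le L/\tau,\qquad\sum_{i\in T}\varepsilon_i^2\le v:=\gamma^5. \tag{5}$$

The subroutine for small $r$ uses the following notation. Let $\Lambda=e^{2L+8}$ and $\phi_a(u)=u^a/(1+u)$. For $s>0$, let
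$$\Omega=\big(\sigma^{1/(2r)}e^h\sigma^{1/(2r)}/\Lambda\big)^r,\qquad A_s=\phi_{1-1/r}(\sigma/s)^{1/2},\qquad Y_s=A_s\,\phi_{1/r}(\Omega/s)\,A_s .$$
Then $\Omega$ is a tensor product, and $0\preceq Y_s\preceq I$.

> **Algorithm 2: ComposeByMoments**
>
> 1. Let $u_0=e^\varepsilon/\Lambda$, $a=\eta u_0/2$ and $m=\lceil2a^{-2}(r+\log(4/a))\rceil$.
> 2. Let $p(u)=\sum_lp_lu^l$ be the probability density on $[0,1]$ proportional to $(1-(u-u_0)^2)^m$.
> 3. Compute $I_j=\int_0^\infty\operatorname{Tr}Y_s^j\,ds$ for $2\le j\le2m+2$, using Lemma A.1.
> 4. Return $\Lambda\sum_lp_lI_{l+2}/(l+2)$.

## 5 Error analysis

### 5.1 Weak mechanisms

In this subsection, $\sigma$ and $h$ refer only to the mechanisms in $T$. By the Gibbs variational principle and Lagrange duality,
$$y(D)=\max\{\operatorname{Tr}\omega h:\ \omega\text{ a state},\ \mathrm{KL}(\omega\|\sigma)\le D\}.$$
Replacing $\omega$ by the product of its marginals preserves the objective and does not increase $\mathrm{KL}(\omega\|\sigma)$. So a product state attains the maximum.

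The function $y$ is concave and nondecreasing. By (3), $y(D)\le y(0)+\sqrt{2vD}$. Using concavity, and taking $\alpha=r$ for the last bound, we get for all $c,D\ge0$
$$y(D+c)\le y(D)+\sqrt{2vc},\qquad-v/2\le y(0)\le y(D)\le L+D/r. \tag{6}$$

The constraint in (2) is an operator inequality, while the constraint in $y$ is on relative entropy. The next two lemmas show that they lead to nearly the same privacy loss.

**Lemma 5.1.** If $\xi$ is a state and $\xi\preceq e^D\sigma$, then $\operatorname{Tr}\xi e^{\theta h}\le e^{\theta y(D)+\theta^2v}$ for all $\theta>0$. Consequently,
$$\operatorname{Tr}\big(\xi\,\mathbf 1[h>y(D)+\gamma]\big)\le\nu:=e^{-\gamma^2/(4v)}.$$

*Proof.* For $\alpha\ge\theta$, apply Lemma 3.3 with $\beta=\alpha/\theta$, and then apply Lemma 3.2 to each factor. This gives
$$\log\operatorname{Tr}\xi e^{\theta h}\le\theta\,\frac{D+F(\alpha)}\alpha+\frac{\theta^2v}2.$$
For $\alpha<\theta$, (3) gives $(D+F(\theta))/\theta\le(D+F(\alpha))/\alpha+\theta v/2$. Taking the infimum over $\alpha$ proves the first claim. The second is Markov's inequality with $\theta=\gamma/(2v)$. $\square$

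The converse resembles the substate theorem [JRS09]. However, we can afford only a factor $1+O(\gamma)$ in $D$. The state we construct therefore need not be close to the optimal $\omega$, and we use the product structure to show that its mean loss is still close.

**Lemma 5.2.** For every $D\ge0$ there is a state $\xi\preceq e^D\sigma$ with
$$\operatorname{Tr}\xi h\ge y(D)-2\gamma\,(y(D)-y(0))-O(\sqrt v\,\gamma^{-3/2}).$$

*Proof.* Let $c=3+\log(4/\gamma)$. If $D<c$, take $\xi=\sigma$ and use (6). Otherwise let $D_0=(D-c)/(1+2\gamma)$, and let $\omega=\bigotimes_i\omega_i$ attain $y(D_0)$. By concavity and (6),
$$y(D_0)\ge y(D)-2\gamma(y(D)-y(0))-\sqrt{2vc}.$$
It remains to find $\xi\preceq e^D\sigma$ with $\operatorname{Tr}\xi h\ge y(D_0)-O(\sqrt v\gamma^{-3/2})$.

*Construction.* Consider the Hilbert–Schmidt space of operators defined on the support of $\omega$. In this space $\psi=\omega^{1/2}$ is a unit product vector. The map
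$$\mathcal K(Z)=Z\log\omega-(\log\sigma)Z$$
is self-adjoint, and is a sum of maps $\mathcal K_i$ acting on single factors. Measuring the $\mathcal K_i$ in $\psi$ gives independent random variables, the log-likelihood ratios of Nussbaum and Szkoła [NS09]. They satisfy $\mathbb E\mathcal K_i=\mathrm{KL}(\omega_i\|\sigma_i)$ and $\mathbb Ee^{-\mathcal K_i}\le1$. Thus $\mathbb E\max\{\mathcal K,0\}\le D_0+1$.

Let $b=(1+\gamma)(D_0+1)$ and $w=\gamma D_0+1$. Let $f$ equal $1$ on $(-\infty,b]$, equal $0$ on $[b+w,\infty)$, and be linear in between. Put
$$\Psi=f(\mathcal K)\psi,\qquad\xi=\Psi\Psi^*/\|\Psi\|_2^2 .$$
By Markov's inequality, $\|\Psi\|_2^2\ge\Pr[\mathcal K\le b]\ge\gamma/2$.

*Domination.* Write $g(u)=f(u)e^{u/2}=\int\hat g(t)e^{itu}dt$. Expanding in the eigenbases of $\sigma$ and $\omega$ shows that $\sigma^{-1/2}\Psi=\int\hat g(t)\,\sigma^{-it}\omega^{it}\,dt$. By Cauchy–Schwarz and Plancherel,
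$$\|\sigma^{-1/2}\Psi\|^2\le\|\hat g\|_{L^1}^2\le\tfrac12\big(\|g\|_{L^2}^2+\|g'\|_{L^2}^2\big)\le2e^{b+w}.$$
Hence $\xi\preceq(4/\gamma)e^{b+w}\sigma\preceq e^D\sigma$.

*Mean loss.* Let $H=h-y(D_0)$ act by left multiplication, and write $f$ for $f(\mathcal K)$. Since $\omega$ is a product state, $\|H\psi\|_2^2\le v$. We use the identity
$$fHf=\tfrac12(f^2H+Hf^2)-\tfrac12\sum_i[f,[f,h_i]].$$
The expectation of the first term in $\psi$ is at most $\sqrt v$ in absolute value.

For the sum, let $f_i=f(\mathcal K)-f(\mathcal K-\mathcal K_i)$. The operator $f(\mathcal K-\mathcal K_i)$ commutes with $h_i$ and $f_i$, so $[f,[f,h_i]]=[f_i,[f_i,h_i]]$. Since $\|f_i\|\le1$, the expectation of this operator is at most $4\varepsilon_i\|f_i\psi\|_2$ in absolute value. Using $w\ge1$ and $\min\{u^2,|u|\}\le e\,(u+e^{-u}-1)$,
$$\|f_i\psi\|_2^2\le\mathbb E\min\{1,\mathcal K_i^2/w^2\}\le\frac1w\,\mathbb E\min\{\mathcal K_i^2,|\mathcal K_i|\}\le\frac ew\,\mathrm{KL}(\omega_i\|\sigma_i).$$
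These bounds add up to at most $e/\gamma$. By Cauchy–Schwarz,
$$|\operatorname{Tr}\xi h-y(D_0)|\le\frac2\gamma\Big(\sqrt v+2\sqrt{ev/\gamma}\Big).\qquad\square$$

### 5.2 Adding the strong mechanisms

We now show that the function $y$ remains a valid summary when all outputs are measured jointly.

**Proposition 5.3.** Suppose $r\ge1/\tau$. There is a constant $C$ such that, for all sufficiently small $\gamma$ and all $\varepsilon\ge0$,
$$e^{-4\gamma}\delta(\varepsilon+4\gamma)-\delta_{\rm error}\le\hat\delta(\varepsilon)\le e^{C\gamma}\delta(\varepsilon-C\gamma).$$

*Proof.* Let $M_S=e^{h_S}$. By (5), $\|M_S\|\le e^L$. By (6), $y(D)\le2L+2$ for $D\le2(r+L)$.

*Second inequality.* For such a $D$, Lemma 5.2 and Jensen's inequality give a state $\xi\preceq e^D\sigma_T$ with $\operatorname{Tr}\xi e^{h_T}\ge e^{y(D)-C\gamma}$. Use $X=X_S\otimes e^{-D}\xi$ in (2) at the point $\varepsilon-C\gamma$, and maximize over $0\preceq X_S\preceq\sigma_S$ and $D$.

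*First inequality.* It suffices to show that $\delta(\varepsilon)\le e^{4\gamma}\hat\delta(\varepsilon-4\gamma)$ whenever $\varepsilon\ge0$ and $\delta(\varepsilon)>\delta_{\rm error}$. Let $X$ be optimal in (2), and write $q=\operatorname{Tr}X=e^{-D_X}$. By (4), $D_X\le2(r+L)$.

We slice according to the weak loss. Let $t_j=y(0)+(j+2)\gamma$, and let $J\ge0$ be minimal with $t_J\ge y(D_X)+\gamma$. Then $J=O(1/\gamma)$. Define
$$\Pi_0=\mathbf 1[h_T\le t_0],\qquad\Pi_j=\mathbf 1[t_{j-1}<h_T\le t_j],\qquad\Pi_\infty=\mathbf 1[h_T>t_J],$$
and $X_j=\operatorname{Tr}_T[(I\otimes\Pi_j)X]\succeq0$ for $0\le j\le J$. The state $\operatorname{Tr}_SX/q$ is at most $e^{D_X}\sigma_T$. So Cauchy–Schwarz and both parts of Lemma 5.1 give $\operatorname{Tr}X(M_S\otimes e^{h_T}\Pi_\infty)=O(q\sqrt\nu)$. Therefore
$$\delta(\varepsilon)\le\sum_{j=0}^Je^{t_j}\operatorname{Tr}X_jM_S+O(q\sqrt\nu)-e^\varepsilon q. \tag{7}$$

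Put $D_0=0$. For $1\le j\le J$, the minimality of $J$ lets us choose $D_j\le D_X$ with $y(D_j)=y(0)+j\gamma$. Every $0\preceq Z\preceq\sigma_T$ satisfies
$$\operatorname{Tr}Z\Pi_j\le e^{-D_j}+\nu\operatorname{Tr}Z.$$
This is trivial if $\operatorname{Tr}Z\le e^{-D_j}$, and otherwise it is Lemma 5.1 applied to $Z/\operatorname{Tr}Z$. Now take $Z=\langle u|X|u\rangle/\langle u|\sigma_S|u\rangle$, where $u$ ranges over the nonzero vectors of the strong system. We obtain
$$X_j\preceq e^{-D_j}\sigma_S+\nu\operatorname{Tr}_TX.$$
By Lemma 2.1, there is a matrix $0\preceq X_j'\preceq e^{-D_j}\sigma_S$ with $\operatorname{Tr}X_j'\le\operatorname{Tr}X_j$ and $\|X_j-X_j'\|_1\le q\sqrt{8\nu}$. Let $X_0'=X_0\preceq\sigma_S$.

Replace $X_j$ by $X_j'$ in (7). The total error is $O(q\sqrt\nu/\gamma)$. Since $\nu=e^{-1/(4\gamma^3)}$, this is at most $q(e^\varepsilon-e^{\varepsilon-\gamma})$ for small $\gamma$. Also $\sum_j\operatorname{Tr}X_j'\le q$, so
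$$\delta(\varepsilon)\le\sum_{j=0}^J\operatorname{Tr}X_j'\big(e^{t_j}M_S-e^{\varepsilon-\gamma}\big)\le\sum_{j=0}^Je^{-D_j}\operatorname{Tr}\big(e^{y(D_j)+2\gamma}\rho_S-e^{\varepsilon-\gamma}\sigma_S\big)_+ .$$

The term $j=0$ is at most $e^{3\gamma}\hat\delta(\varepsilon-4\gamma)$. For $j\ge1$, let $c=\gamma^2/(2v)$, so that $e^{-c}=\nu^2$. By (6), $D_j\ge c$ and $y(D_j)\le y(D_j-c)+\gamma$. Hence the $j$th term is at most $\nu^2e^{3\gamma}\hat\delta(\varepsilon-4\gamma)$. Finally, $1+J\nu^2\le e^\gamma$ for small $\gamma$. $\square$

### 5.3 Recovering the curve from its moments

The next lemma expresses the curve as an eigenvalue count. Without the truncation, its moments give the trace formula for Rényi divergences in [BHT25, LHC25].

**Lemma 5.4.** For $0<x\le\Lambda$, let $\bar\delta(x)=x\int_0^\infty n_+(\Lambda Y_s-x)\,ds$. Then
$$\delta(\log x)-\delta_{\rm error}/2\le\bar\delta(x)\le\delta(\log x).$$

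*Proof.* Let $G_s=(\sigma+s)^{-1/2}\rho\,(\sigma+s)^{-1/2}=\Lambda A_s(\Omega/s)^{1/r}A_s$. By congruence,
$$\delta(\log x)=\int_0^\infty n_+(\rho-x\sigma-t)\,dt=x\int_0^\infty n_+(G_s-x)\,ds.$$
The upper bound follows from $\Lambda Y_s\preceq G_s$.

For $\mu>0$ we have $G_s\preceq(1+\mu)\Lambda Y_s+R_s$, where $R_s\succeq0$ has rank at most $n_+(\Omega-\mu s)$. These ranks integrate to at most $\operatorname{Tr}\Omega/\mu$. Since $\delta$ is $1$-Lipschitz and at most $1$,
$$\bar\delta(x)\ge\frac{\delta(\log((1+\mu)x))}{1+\mu}-\frac{x\operatorname{Tr}\Omega}\mu\ge\delta(\log x)-2\mu-\frac{x\operatorname{Tr}\Omega}\mu .$$
By (4), $x\operatorname{Tr}\Omega\le\Lambda(e^L/\Lambda)^r\le e^{-4r}$. Take $\mu=e^{-2r}$, and note that $3e^{-2r}\le e^{-r}/2$. $\square$

**Proposition 5.5.** For $0\le\varepsilon\le2L+2$, Algorithm 2 returns an $(\eta,\delta_{\rm error})$-approximation of $\delta(\varepsilon)$ in time $k\,\mathrm{poly}(d)\,2^{\tilde O(r/\eta^2)}$.

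*Proof.* Since $\operatorname{Tr}Y_s^j=\int_0^1ju^{j-1}n_+(Y_s-u)\,du$, we have $I_j=\frac j\Lambda\int_0^1u^{j-2}\bar\delta(\Lambda u)\,du$. So with exact moments the output is $\int_0^1p(u)\bar\delta(\Lambda u)\,du$.

The interval $[u_0-a,u_0+a]$ lies inside $[u_0e^{-\eta},u_0e^\eta]$. The mass of $p$ outside it is at most
$$\frac{(1-a^2)^m}{a(1-a^2/4)^m}\le\frac{e^{-3ma^2/4}}a\le\frac{\delta_{\rm error}}4.$$
By Lemma 5.4, the output lies between $\delta(\varepsilon+\eta)-\frac34\delta_{\rm error}$ and $\delta(\varepsilon-\eta)+\frac14\delta_{\rm error}$.

The coefficients $p_l$ have size $2^{O(m)}$, and $r\le m$. So it suffices to compute the moments with error $2^{-Cm}$ for a large constant $C$. By Lemma A.1 this takes time $k\,\mathrm{poly}(d)\,m^{O(m)}$. $\square$

**Theorem 5.6.** Fix $L\ge1$, and suppose $\varepsilon_{\rm upper}\le L$. For any $\varepsilon\ge0$, Algorithm 1 computes an $(\eta,\delta_{\rm error})$-approximation of $\delta(\varepsilon)$ in time
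$$d^{O(\eta^{-5})}\,2^{\tilde O(\eta^{-7})}\cdot k\log(1/\delta_{\rm error}).$$

*Proof.* Step 1 was justified after (4). In step 3 we have $r=O(\eta^{-5})$, and Proposition 5.5 applies. Otherwise Proposition 5.3 applies, and we must evaluate $\hat\delta$.

Restrict $D$ to a grid of mesh at most $\gamma$ containing both endpoints. Rounding $D$ up loses a factor of at most $e^\gamma$. We have $y(0)=F'(0)$. For $D>0$, a nearly optimal $\alpha$ in step 5 has $D/\alpha\le2L+4$, by (3) and (6). Rounding $D/\alpha$ up to a multiple of $\gamma$ does not increase $F(\alpha)/\alpha$. So $O(1/\gamma)$ evaluations of $F$ give $y(D)$ within $\gamma$.

All errors are $O(\gamma)$, and hence at most $\eta$ in total when $c_L$ is small. There are $O(r/\gamma)$ grid points. By (5), each costs $k\,\mathrm{poly}(d)/\gamma+d^{O(\eta^{-5})}$ operations. $\square$

## 6 Hardness of quantum composition

A *weighted system* is a collection of registers with fixed orthonormal bases, in which every basis vector has a nonnegative integer weight. Let $K_i$ be the diagonal weight operator of register $i$, and let $K=\sum_iK_i$. Weights will always be polynomially bounded. An operator is *one-body* if it is a sum of operators on single registers. We write $N_{\le b}$ for the compression of $N$ to the subspace where $K\le b$.

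### 6.1 Privacy curves and knapsack constraints

Given positive definite matrices $M_i$ and $0<\lambda<1$, define the mechanisms
$$\sigma_i=\frac{\lambda^{K_i}}{\operatorname{Tr}\lambda^{K_i}},\qquad\rho_i=\frac{\sigma_i^{1/2}M_i\sigma_i^{1/2}}{z_i},\qquad z_i=\operatorname{Tr}\sigma_iM_i. \tag{8}$$
Let $M=\bigotimes_iM_i$ and $z=\prod_iz_i$, and fix an integer $B$. By (2),
$$\delta(\varepsilon)=\frac{\lambda^B}{z\operatorname{Tr}\lambda^K}\,\Phi(M-ze^\varepsilon),\qquad\text{where }\ \Phi(N)=\max_{0\preceq X\preceq\lambda^{K-B}}\operatorname{Tr}XN. \tag{9}$$

**Lemma 6.1.** Let $N$ be Hermitian with $\|N\|\le A$, where $A\ge1$, and let $0<\zeta\le1$. Then $\Phi(N)\ge\zeta\,n_+(N_{\le B}-\zeta)$. If $N_{\le B-1}\preceq-(\zeta+\frac12)I$, then also
$$\Phi(N)\le10A^2\,n_+(N_{\le B}+\zeta)+\lambda\,(A+A^2/\zeta)\dim,$$
where $\dim$ is the dimension of the whole system.

*Proof.* For the lower bound, let $X$ project onto the positive eigenspace of $N_{\le B}$.

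For the upper bound, Cauchy–Schwarz on the off-diagonal block gives $N\preceq(N_{\le B}+\zeta)\oplus(A+A^2/\zeta)I$. The block of $N_{\le B}+\zeta$ on $K<B$ is at most $-\frac12I$. Let $N'$ be its Schur complement, which acts on $K=B$. By (1), $N_{\le B}+\zeta\preceq0\oplus N'$ and $n_+(N')=n_+(N_{\le B}+\zeta)$. Also $\|N'\|\le2A+2(2A)^2\le10A^2$. The claim follows because a feasible $X$ has its block on $K=B$ at most $I$, and its block on $K>B$ at most $\lambda I$. $\square$

To compare Hermitian matrices of different sizes, list the eigenvalues of each in decreasing order, clip them to $[-1,1]$, and pad the shorter list with $-1$. Let $\operatorname{dist}(G,H)$ be the largest difference between corresponding entries. This satisfies the triangle inequality. By (1), $\operatorname{dist}(G,H)\le\zeta$ holds if, for each $|t|\le1$, the matrix $G+t$ has a negative definite block whose Schur complement is within $\zeta$ of $H+t$ in norm.

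The following gadget shows that one knapsack inequality can produce an arbitrary function of the total weight. Like the gadgets of [KKR06], it uses virtual excitations of auxiliary qubits. Here the auxiliary qubits interact with the system only through the inequality.

**Lemma 6.2.** Let $G=g+V(K)$, where $g$ is one-body, $0\le K\le W$, and $V$ is any real function. By adding $W+1$ weighted qubits, we can construct a one-body operator $G'$ and an integer $B$ such that
$$\operatorname{dist}(G'_{\le B},G)\le\zeta/2,\qquad G'_{\le B-1}\preceq-I.$$
The terms of $G'$ have norm polynomial in $W$, $1/\zeta$, $\max|V|$ and the total norm of the terms of $g$.

*Proof.* In this proof $K$ is the weight of the original registers. Set $V(W+1)=0$ and $\Gamma=\|g\|+2\max|V|+3$. For $0\le j\le W$, let
$$v_j=V(j)-V(j+1)+\Gamma>0.$$
Let $B=2W+1$, and give the states $|0\rangle,|1\rangle$ of the $j$th new qubit the weights $0$ and $B-j$. Put $g'=g-\Gamma(W+1-K)$, which is one-body. For a large $R$, let
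$$G'=g'+\sum_{j=0}^W\big(R\sqrt{v_j}\,\mathsf X_j-R^2|1\rangle\langle1|_j\big),$$
where $\mathsf X$ is the bit flip.

If the total weight is at most $B$, then at most one new qubit is excited. Qubit $j$ can be excited exactly on the range of $P_j=\mathbf 1[K\le j]$. The corresponding block of $G'_{\le B}+t$ is $P_j(g'+t-R^2)P_j$. It is coupled only to the unexcited block, by $R\sqrt{v_j}P_j$. Eliminating all excited blocks gives the Schur complement
$$g'+t+\sum_jv_j\mathbf 1[K\le j]=g+V(K)+t,$$
up to an error $O\big((\|g'\|+1)\sum_jv_j/R^2\big)$. Choose $R$ so that this error is at most $\zeta/2$.

With threshold $B-1$, the condition for exciting qubit $j$ becomes $K\le j-1$. Up to the same error, the Schur complement of $G'_{\le B-1}+1$ is $g+V(K+1)-\Gamma+1\preceq-2I$. $\square$

**Proposition 6.3.** Let $G=g+V(K)$ be as in Lemma 6.2, with polynomially bounded terms, and let $\zeta\le1/10$ be inverse polynomial. One call to $\mathsf{QCompose}$ gives a number $\tilde n$ with
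$$n_+(G-3\zeta)\le\tilde n\le\mathrm{poly}\cdot n_+(G+3\zeta).$$
The instance uses the registers of $G$ and additional qubits, and it has $\sum_i\varepsilon_i\le1$.

*Proof.* Write $G'=\sum_ig_i$ for the operator from Lemma 6.2. Let $A=1+\sum_i\|g_i\|$ and $\theta=\zeta/(100A^2)$. Use (8) with $M_i=e^{\theta g_i}$. Then $\sum_i\varepsilon_i\le2\theta A\le1/50$.

At the point $\varepsilon=\theta t-\log z$ with $|t|\le\zeta$, we have $M-ze^\varepsilon=\theta N$, where
$$N=(e^{\theta G'}-e^{\theta t})/\theta,\qquad\|N-(G'-t)\|\le2\theta A^2=\zeta/50.$$
So Lemma 6.1 applies. Choose $\lambda=2^{-\mathrm{poly}}$ so that its last term is at most $\zeta/100$. Then
$$\zeta\,n_+(G-3\zeta)\le\Phi(N)\le10A^2\,n_+(G+3\zeta)+\zeta/100. \tag{10}$$

Add one classical mechanism, $\rho_0=\operatorname{diag}(\frac1{10},\frac9{10})$ and $\sigma_0=\operatorname{diag}(\frac1{20},\frac{19}{20})$. Now $\sum_i\varepsilon_i\le\log2+1/50\le1$. Near $\varepsilon^*=\log2-\log z>0$, only the first outcome of this mechanism contributes to the curve. Hence
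$$\delta(\varepsilon^*+\theta t)=\kappa\,\Phi(N),\qquad\kappa=\frac{\theta\lambda^B}{10z\operatorname{Tr}\lambda^K}\ge2^{-\mathrm{poly}}.$$

Query $\varepsilon^*$ with $\varepsilon_{\rm error}=\theta\zeta$ and $\delta_{\rm error}=\kappa\zeta/100$. If the answer $\tilde\delta$ is below $\kappa\zeta/4$, return $\tilde n=0$. Otherwise return $\tilde n=2\tilde\delta/(\kappa\zeta)$. The claimed bounds follow from (10).

All eigenvalues of the input states are at least $2^{-\mathrm{poly}}$. So rounding the instance to polynomially many bits keeps $\sum_i\varepsilon_i\le1$ and changes the curve by much less than $\delta_{\rm error}$. $\square$

**Remark 6.4.** In these instances $\sigma\preceq\frac{19}{18}e^{1/50}\rho$, so the curve of the reversed pair vanishes near $\varepsilon^*$. The hardness in Theorem 1.4 therefore also holds for the maximum of the two directions.

### 6.2 Single-qubit mechanisms

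*Proof of Theorem 1.4(1).* We reduce from deciding whether a graph on $[n]$ has a clique of size $c\ge2$.

Let $Q=4n^3$, $u_i=Qi+i^2$ and $U=\sum_iu_i$. Vertex $i$ gets a qubit $x_i$ with weights $0$ and $w_i=Q^2+u_i$. Add slack qubits with weights $1,2,4,\dots$, whose total lies in $[U,2U)$. Let $K_0=(n-c)Q^2+U$. Since $3U<Q^2$, a basis state has weight $K_0$ exactly when $x$ has $c$ zeros and the slack equals $U-\sum_iu_ix_i$.

Call a basis state *allowed, of type $E$,* if its weight is $K_0+\sum_{i\in E}w_i$, where $E$ is empty, a single vertex, or an edge. Let $H$ be the compression of $\sum_{i=1}^n\mathsf X_i$ to the allowed states. It is the adjacency matrix of a graph. A sum of at most three of the $w_i$ determines the number of terms, and a sum of at most two determines the terms. So changing $x_l$ from $0$ to $1$ joins two allowed states only if it changes the type from $E$ to $E\cup\{l\}$, with $l\notin E$. The components of $H$ are therefore of two kinds.

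* A component with no state of type $\emptyset$ is an isolated state, or a star centered at a state of type $\{i\}$ with $x_i=0$. It has fewer than $c$ leaves, so its eigenvalues are at most $\sqrt c$.
* Each $c$-set $C$ gives one further component. It has a root whose zeros are $C$, one state for each $i\in C$, and one state for each edge inside $C$.

A component of the second kind is bipartite. The square of its top eigenvalue is the top eigenvalue of the $c\times c$ matrix
$$\mathbf 1\mathbf 1^{\mathsf T}+\sum_{ij\text{ an edge in }C}(e_i+e_j)(e_i+e_j)^{\mathsf T}.$$
If $C$ is a clique, this matrix is $2\cdot\mathbf 1\mathbf 1^{\mathsf T}+(c-2)I$, with top eigenvalue $3c-2$.

Suppose instead that $ij$ is a missing edge, and let $a$ be a unit vector at angle $\varphi$ to $\mathbf 1$. The quadratic form at $a$ is at most $3c-2-2c\sin^2\varphi-(a_i+a_j)^2$. Either $2c\sin^2\varphi\ge1$, or $|a_i+a_j|\ge(\sqrt3-1)/\sqrt c$. So the top eigenvalue is at most $3c-2-1/(2c)$.

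Let $\lambda_0=\sqrt{3c-2}-1/(14c^2)$. The top eigenvalue of $H-\lambda_0$ is $1/(14c^2)$ if there is a clique, and at most $-1/(14c^2)$ otherwise. Let $V=-\lambda_0$ on allowed weights and $V=-R$ on all others. For large $R$, the operator $G=\sum_{i=1}^n\mathsf X_i+V(K)$ satisfies $\operatorname{dist}(G,H-\lambda_0)=O(n^2/R)$. Take $\zeta=1/(100c^2)$, and choose $R$ to make this distance at most $\zeta$. Proposition 6.3 then decides the instance, using only qubits.

The reduction has $1/\varepsilon_{\rm error}=n^{O(1)}$. Under the Exponential Time Hypothesis, Clique has no $2^{o(n)}$-time algorithm [IPZ01]. This gives the second statement. $\square$

### 6.3 Local Hamiltonians

We need weights that identify small sets. For labels $u\in[m]$ and a constant $\ell$, let
$$w_u=\sum_{j=0}^\ell u^jQ^j,\qquad Q=m^{\ell+1}+1. \tag{11}$$
The base-$Q$ digits of $w(E)=\sum_{u\in E}w_u$ are the size of $E$ and its first $\ell$ power sums. By Newton's identities, if $|E|=\ell$ then no other set has the same weight.

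*Proof of Theorem 1.4(2).* Let $H$ be an $\ell$-local Hamiltonian on $n\ge\ell$ qubits, with polynomially bounded terms. Let $P_a=|\chi_a\rangle\langle\chi_a|$, for $a\in[4]$, be the projectors at the vertices of a regular tetrahedron on the Bloch sphere. They sum to $2I$ and span the Hermitian $2\times2$ matrices. Thus
$$H=\sum_Ec_EP_E,$$
where $E$ ranges over sets of $\ell$ labels $(i,a)$ with distinct $i$, and $P_E$ is the product of the corresponding projectors.

Replace qubit $i$ by the register $\mathbb C^2\oplus\mathbb C^4$. Give $\mathbb C^2$ weight $0$, and give the $a$th remaining basis vector the weight $w_{(i,a)}$ from (11). With $p=1/(n+1)$, define the isometry
$$U_i|\chi\rangle=\sqrt{1-p}\,|\chi\rangle\ \oplus\ \sqrt{p/2}\,\sum_a\langle\chi_a|\chi\rangle\,|a\rangle,$$
and let $U=\bigotimes_iU_i$. Put $V(w(E))=c_E(1-p)^{\ell-n}(2/p)^\ell$, and let $V$ vanish on all other weights. Then $V$ is polynomially bounded, and $U^*V(K)U=H$ exactly. Hence, for large $R$,
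$$G=-R\sum_i(I-U_iU_i^*)+V(K)$$
satisfies $\operatorname{dist}(G,H)=O(\max|V|^2/R)$. Choose $R$ to make this at most $\zeta$. Proposition 6.3 now gives, with $d=6$, a number $\tilde n$ such that
$$n_+(H-4\zeta)\le\tilde n\le\mathrm{poly}\cdot n_+(H+4\zeta). \tag{12}$$
Testing whether $\tilde n>0$ solves the local Hamiltonian problem, which is QMA-complete [KKR06].

Next, apply (12) to $H-t$ for every integer $t$ in a polynomial range that covers the spectrum with margin $2$. The sum $\sum_te^t\tilde n_t$ approximates $\operatorname{Tr}e^H$ within a polynomial factor. Do this for $m$ non-interacting copies of $H$ and take the $m$th root. The factor becomes $\mathrm{poly}(n,m)^{1/m}$, which gives any inverse polynomial relative error for a polynomial $m$.

The reduction in the other direction is in Appendix B. $\square$

**Corollary 6.5.** Computing polynomially many bits of the trace distance between two product states of local dimension at most $6$ is PSPACE-hard.

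*Proof.* The local Hamiltonian problem with an exponentially small promise gap is PSPACE-complete [FL18]. The weights in our construction do not depend on $\zeta$, and all other numbers have $\mathrm{poly}(n,\log(1/\zeta))$ bits. So by (10), polynomially many bits of $\delta(\varepsilon^*)$ decide that problem. Tensoring with the pair $\operatorname{diag}(e^{-\varepsilon^*},1-e^{-\varepsilon^*})$, $\operatorname{diag}(1,0)$ gives product states at trace distance $1-e^{-\varepsilon^*}+e^{-\varepsilon^*}\delta(\varepsilon^*)$. $\square$

## Appendix A. Computing the moments

**Lemma A.1.** Let $r\le m$ and $2\le j\le2m+2$. For any constant $C$, the moment $I_j$ can be computed with error $2^{-Cm}$ in time $k\,\mathrm{poly}(d)\,m^{O(m)}$.

*Proof.* For $l=1,\dots,2j$, let $(Z_l,a_l)$ alternate between $(\sigma,1-1/r)$ and $(\Omega,1/r)$. Then $\operatorname{Tr}Y_s^j=\operatorname{Tr}\prod_l\phi_{a_l}(Z_l/s)$. Let $z_l=a_l/j+it_l$, where $t_{2j}=-\sum_{l<2j}t_l$. Then $\sum_lz_l=1$. We claim that
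$$I_j=\frac1{(2\pi)^{2j-1}}\int_{\mathbb R^{2j-1}}\operatorname{Tr}\big[Z_1^{z_1}\cdots Z_{2j}^{z_{2j}}\big]\prod_{l=1}^{2j}\frac\pi{\sin\pi(a_l-z_l)}\,dt. \tag{13}$$

By expanding each $Z_l$ in spectral projectors, it suffices to check this for scalars $Z_l=e^{x_l}$. Let $f_l(x)=e^{(a_l-a_l/j)x}/(1+e^x)$. Its Fourier transform is $\int f_l(x)e^{-it_lx}dx=\pi/\sin\pi(a_l-z_l)$. Substituting $s=e^u$ gives
$$\int_0^\infty\prod_l\phi_{a_l}(Z_l/s)\,ds=\prod_lZ_l^{a_l/j}\int_{\mathbb R}\prod_lf_l(x_l-u)\,du.$$
Apply Fourier inversion to the first $2j-1$ factors and integrate over $u$. This proves (13).

Now allow complex $t_l$ with $|\operatorname{Im}t_l|\le b:=1/(8rj^2)$ for $l<2j$. The real parts of the $z_l$ remain positive and sum to $1$. Since $\operatorname{Tr}Z_l\le1$, Hölder's inequality bounds the trace in (13) by $1$ in absolute value. The real part of $a_l-z_l$ stays at distance at least $1/(4r)$ from the integers. So the integrand is analytic in this region and is bounded by
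$$(4\pi r)^{2j}\exp\Big(-\sum_{l<2j}|\operatorname{Re}t_l|\Big).$$

Shifting contours shows that its Fourier transform at $x$ is at most $(8\pi r)^{2j}e^{-b\|x\|_1}$ in absolute value. For $R\ge1$, take the Riemann sum of mesh $b/R$, restricted to $[-R,R]^{2j-1}$. By Poisson summation and the displayed decay, its error is $O(r)^{2j}e^{-R}$. So $R=O(m\log m)$ suffices, and the sum has $m^{O(m)}$ terms.

Both $\sigma$ and $\Omega$ are tensor products. In each term, the trace is therefore a product of $k$ traces of matrices of size at most $d$. $\square$

## Appendix B. Missing proofs in Section 6

### B.1 Reducing composition to partition functions

For a polynomial-size quantum verifier with acceptance operator $Y$, let $N_a$ be the number of eigenvalues of $Y$ that are at least $a$. *Quantum approximate counting* asks for a number between $(1-\mu)N_a$ and $(1+\mu)N_b$, where $0<b<a\le1$, and $a-b$ and $\mu$ are inverse polynomial. Bravyi, Chowdhury, Gosset and Wocjan [BCGW22] proved that this problem is polynomial-time equivalent to approximating partition functions of local Hamiltonians with inverse polynomial relative error. We reduce $\mathsf{QCompose}$ with $\varepsilon_{\rm upper}\le L$ to it.

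The matrix $Y_s$ of Section 4 is the acceptance operator of the following circuit, up to an arbitrarily small inverse polynomial error.

1. Rotate each register to the eigenbasis of $\sigma_i$, and compute the eigenvalue of $\sigma$ in an ancilla.
2. Rotate a flag qubit so that its amplitude on $|1\rangle$ is the corresponding eigenvalue of $A_s$. Then undo step 1.
3. Do the same for $\phi_{1/r}(\Omega/s)^{1/2}$, using the product eigenbasis of $\Omega$ and a second flag.
4. Accept if both flags are $1$. Reject basis states that are not used by the registers.

We may assume $x=e^\varepsilon\le e^{2L+2}$, and we estimate the integral in Lemma 5.4. Values $s\ge1$ contribute nothing, because $\Lambda Y_s\preceq G_s\preceq I$. Values $s\le\delta_{\rm error}/(2\Lambda d^k)$ contribute at most $\delta_{\rm error}/2$. Cover the remaining range by the polynomially many points $s_l=e^{-lu}$, where $u=\eta/10$.

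Between consecutive points, each of the two functions $\phi$ changes by a factor of at most $e^u$. The eigenvalues of a product of two positive matrices are monotone in each factor. So each eigenvalue of $Y_s$ changes by a factor of at most $e^{2u}$.

The counting oracle gives numbers $\tilde n_l$ with
$$e^{-u}\,n_+(\Lambda Y_{s_l}-xe^u)\le\tilde n_l\le e^u\,n_+(\Lambda Y_{s_l}-xe^{-u}).$$
Then $x\sum_l(s_l-s_{l+1})\tilde n_l$ lies between $e^{-4u}\bar\delta(xe^{3u})-\delta_{\rm error}/2$ and $e^{4u}\bar\delta(xe^{-3u})$. By Lemma 5.4, it is an $(\eta,\delta_{\rm error})$-approximation of $\delta(\varepsilon)$. This completes the proof of Theorem 1.4(2). $\square$

### B.2 Proof of Theorem 1.5

Fix $\eta>0$ and let $C=4e^{2\eta}$. We use the following consequence of the PCP theorem and parallel repetition [ALMSS98, Raz98]. For some constant-size alphabet $\Sigma$, given $m\ge2C$ constraints on pairs of $\Sigma$-valued variables, it is NP-hard to decide whether the maximum number $\mathrm{OPT}$ of simultaneously satisfiable constraints is $m$ or at most $m/C$.

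Give the labels $(i,a)$ the weights (11) with $\ell=2$. Let $W$ be the sum of these weights, and let $B=2W+1$. We use two kinds of registers and a parameter $\mu$.

* Variable $i$ gets a register with basis vectors $|a,0\rangle$ and $|a,1\rangle$ for $a\in\Sigma$, of weights $0$ and $w_{(i,a)}$. Define $U_i|a\rangle=|a,0\rangle+\mu^{w_{(i,a)}/2}|a,1\rangle$.
* Each constraint gets one qubit for every pair $E=\{(i,a),(j,b)\}$ that satisfies it. The qubit has weights $0$ and $B-w(E)$. Define the column vector $U_E=|0\rangle+\mu^{(B-w(E))/2}|1\rangle$.

Let $k$ be the number of registers and set $\mu=2^{k+1}$. Let $U$ be the tensor product of all these maps, and let $M=UU^*$. The nonzero eigenvalues of $M_{\le B}$ are those of $U^*\mathbf 1[K\le B]U$. This matrix is diagonal and is indexed by assignments. Its entry at an assignment is the sum of $\mu^K$ over all patterns of excited registers with $K\le B$.

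A pattern has $K=B$ exactly when one constraint qubit $E$ is excited, together with the two labels in $E$ and nothing else. Such patterns correspond to the constraints satisfied by the assignment. All other patterns contribute at most $2^k\mu^{B-1}=\mu^B/2$ in total. Add an exponentially small multiple of the identity to each factor of $M$, so that the mechanisms (8) are pure DP. Then
$$\mu^B\,\mathrm{OPT}\le\|M_{\le B}\|\le\mu^B(\mathrm{OPT}+1).$$

Choose $\varepsilon$ with $ze^{\varepsilon+\eta}=\mu^Bm/2$. For small $\lambda$ we have $z\le2$, so $\varepsilon\ge0$. Let $\kappa=\lambda^B/(z\operatorname{Tr}\lambda^K)$, and apply (9) and Lemma 6.1 with $\zeta=1/2$.

* If $\mathrm{OPT}=m$, then $\delta(\varepsilon+\eta)\ge\kappa/2$.
* If $\mathrm{OPT}\le m/C$, then $ze^{\varepsilon-\eta}=2\mu^Bm/C\ge\|M_{\le B}\|+1$. Hence $\delta(\varepsilon-\eta)\le\kappa\lambda\,2^{\mathrm{poly}}$, where the last factor does not depend on $\lambda$.

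For a sufficiently small $\lambda=2^{-\mathrm{poly}}$, an $(\eta,\ \kappa e^{-\eta}/10)$-approximation of $\delta(\varepsilon)$ distinguishes the two cases. Rounding is handled as in Proposition 6.3, and the local dimension is at most $2|\Sigma|$. $\square$
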